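# Exactly Mergeable Subdata Selection: A Threshold at Three Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer versions of information-based optimal subdata selection (IBOSS) return subdata that depend on how the full data are partitioned. This paper asks whether a selection rule can be informative and entirely unaffected by partitioning. We call a rule mergeable if selecting within blocks, and then from the pooled selections, always reproduces its full data output. IBOSS is mergeable, but it can return a singular design. For covariates recorded to $b$ bits, we study how many rows a mergeable rule needs to retain half the range of every linear combination of the covariates. Two rows suffice for one covariate. For two covariates the number grows polynomially in $b$. For three or more it is at least $\exp(cb^{1/3})$, and every mergeable rule of polynomial size has a worst-case D-efficiency that decays faster than any power of $b$. By contrast, a bounded number of rows suffices if the output may depend on the row order.

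## 1 Introduction

Data sets that exceed the memory of a machine are usually processed in blocks. For least squares this causes no loss, because the block results can be combined into exactly the full data estimator (Lin and Xi, 2011). Subdata selection keeps a small number of actual observations for further analysis, and its output generally changes when it is applied in blocks.

Wang, Yang and Stufken (2019) introduced IBOSS, which keeps rows with extreme values of each covariate. Wang (2019) adapted it to $B$ blocks by taking $k/B$ rows from each. His guarantees involve the ranges of the individual covariates and the smallest eigenvalue of the subdata correlation matrix, and his experiments show that the row order matters. More efficient methods are now available for independent sequential observations (Pronzato and Wang, 2021) and for data that can be searched repeatedly (Yang et al., 2026).

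Related work concerns coresets. In fixed dimension, a bounded number of points approximately preserves the range in every direction (Agarwal, Har-Peled and Varadarajan, 2004). Such a set can be maintained in one pass with bounded storage, with an order-dependent result (Chan, 2006). Agarwal et al. (2013) merge these summaries when the data share a suitable reference frame. Their notion of mergeability preserves size and error guarantees but need not preserve the output. Composable coresets for determinants control the loss in one round of pooling (Indyk et al., 2020; Mahabadi and Vuong, 2022).

We ask what it costs for the selected rows to be the same under every partition, as the least squares estimator is. In choice theory this requirement is called path independence (Plott, 1973). To our knowledge, its cost in information has not been studied. Our main result is that this cost, as a function of the precision of the data, changes from polynomial to stretched exponential between two and three covariates.

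Section 2 gives the framework and an exact blockwise implementation of IBOSS. Section 3 states the main results, Section 4 concludes, and Section 5 contains the proofs.

## 2 Framework and an exact blockwise algorithm

Consider linear regression with an intercept and $p$ covariates. A row has a unique label and a covariate vector $z\in\{0,\dots,2^b-1\}^p$. Responses are not used in selection. The information matrix of a finite set $X$ of rows is
$$M(X)=\sum_{z\in X}(1,z^{\rm T})^{\rm T}(1,z^{\rm T}).$$

A *rule of size $k$* assigns to each $X$ a subset $S(X)$ of at most $k$ rows. It is *mergeable* if
$$S(X\cup Y)=S\{S(X)\cup Y\}\qquad\text{for all }X,Y. \tag{1}$$
Thus any block can be replaced by its subdata at any stage. The rule may use labels, and its computing time is unrestricted.

Condition (1) is equivalent to the following two conditions (Aizerman and Malishevski, 1981):

(a) If $X'\subseteq X$, then $S(X)\cap X'\subseteq S(X')$.

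(b) If $S(X)\subseteq X'\subseteq X$, then $S(X')=S(X)$.

Indeed, applying (1) to $(X',X\setminus X')$ gives (a), and applying it to $(X,X')$ gives (b). Conversely, (a) gives $S(X\cup Y)\subseteq S(X)\cup Y$, and (b) then gives (1). For rules that always return $\min(k,|X|)$ rows, (a) implies (b), so it is enough to require (1) for disjoint blocks.

We use two measures of quality. The worst-case D-efficiency is
$$\operatorname{eff}(S)=\inf_{X:\,\det M(X)>0}\left\{\frac{\det M(S(X))}{\max_{X'\subseteq X,\,|X'|\le k}\det M(X')}\right\}^{1/(p+1)}.$$
The *range ratio* $\theta(S)$ is the infimum of
$$\frac{\text{range of }f\text{ on }S(X)}{\text{range of }f\text{ on }X}$$
over all $X$ and all affine functions $f$ that are not constant on $X$. The empty set has range zero. Each measure controls the other.

**Proposition 1.** *A mergeable rule of size $k\ge p+1$ satisfies*
$$\frac{\theta(S)^2}{9k}\le \operatorname{eff}(S)\le\{(p+2)k\,\theta(S)^2\}^{1/(p+1)}.$$

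**Proposition 2.** *IBOSS with $k=2pr$, and with ties broken by label, is mergeable. For $p=1$, its range ratio is one and its worst-case D-efficiency is at least $1/2$.*

The first assertion is an instance of the known path independence of lexicographic choice rules (Chambers and Yenmez, 2018; Doğan, Doğan and Yıldız, 2019). It justifies the following procedure.

> **Algorithm 1: Exact blockwise IBOSS**
>
> **Input:** blocks $X_1,\dots,X_B$ and subdata size $k$.
>
> 1. Set $\mathcal D=\emptyset$.
> 2. For $i=1,\dots,B$, replace $\mathcal D$ by the IBOSS subdata of $\mathcal D\cup X_i$.
> 3. Return $\mathcal D$.

**Remark 1.** Algorithm 1 returns the full data IBOSS subdata for every partition, while storing one block and $k$ further rows. However, IBOSS has worst-case efficiency zero already for $p=2$. From the rows $(i,i)$, $0\le i\le 2k+1$, together with $(k,k+1)$, it selects only diagonal rows. The question is whether another mergeable rule avoids such failures.

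## 3 Theoretical properties of mergeable rules

Throughout, $C$ and $c$ denote positive absolute constants whose values may change. With two covariates, a rule of polynomial size retains a fixed share of every range.

**Theorem 1.** *Let $p=2$.*

*(i) There is a mergeable rule of size at most $Cb^2$ with range ratio at least $1/2$.*

*(ii) If a mergeable rule of size $k$ has range ratio at least $\theta>0$, then*
$$b\le C\,\theta^{-1}k^2\log^2(2k/\theta).$$

Our main theorem shows that part (i) has no counterpart with a third covariate.

**Theorem 2.** *Let $p\ge3$. If a mergeable rule of size $k$ has range ratio at least $\theta>0$, then*
$$b\le C\log^3(2k/\theta).$$
*Consequently, every mergeable rule of size $k\ge p+1$ satisfies*
$$\operatorname{eff}(S)\le\left\{4(p+2)k^3\exp(-cb^{1/3})\right\}^{1/(p+1)}.$$

Keeping the row with the smallest label at each vertex of the convex hull satisfies (a) and (b). This rule has range ratio one and size at most $2^{(p-1)b+1}$. For large $b$, the smallest size of a mergeable rule with range ratio at least $1/2$ therefore obeys the following bounds.

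| Covariates | Lower bound | Upper bound |
|---|---|---|
| $p=1$ | $2$ | $2$ |
| $p=2$ | $c\sqrt b/\log b$ | $Cb^2$ |
| $p\ge3$ | $\exp(cb^{1/3})$ | $2^{(p-1)b+1}$ |

**Remark 2.** The loss does not require a large full data set. By (b), deleting every row outside $S(X)$ and a D-optimal subset leaves the efficiency unchanged. The worst case thus occurs with at most $2k$ rows. A rule for real covariates can be restricted to every grid, so for $p\ge2$ its worst-case efficiency on such data sets is zero, whatever the value of $k$.

**Remark 3.** The difficult data consist of a thin slab of nearly collinear rows and one informative row away from the slab. Theorem 2 also covers rules with a shared random seed. Its first assertion holds if the rule is mergeable for each seed and retains a share $\theta$ of the range with probability at least $1/2$, for each fixed $X$ and $f$.

**Remark 4.** The third covariate matters because a line in three dimensions lies in a whole family of planes. A mergeable rule must treat the rows near that line consistently for all these planes. Lemma 3 combines these constraints over all lines.

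## 4 Concluding remarks

IBOSS can be computed in blocks without changing its output. No rule with this property can protect all linear combinations of three covariates using a number of rows polynomial in their precision. For that purpose one must give up exact mergeability, for example by allowing order dependence or a second pass, or else restrict the data.

These are worst-case results with unoptimized constants, and they do not predict a loss on well-conditioned data. The bounds separate the three regimes but do not determine the exponents. In particular, we do not know whether $b^{1/3}$ in Theorem 2 can be replaced by $b$.

## 5 Proofs

### 5.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Suppose $\theta=\theta(S)>0$ and $\det M(X)>0$. Every affine $f$ satisfies $\max_X|f|\le(3/\theta)\max_{S(X)}|f|$. Hence $M(X')\preceq 9k\theta^{-2}M(S(X))$ for every $X'\subseteq X$ with at most $k$ rows. This gives the lower bound.

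For the upper bound, let $f$ have range $1$ on $X$ and range $\theta'<1$ on $S(X)$. Shift $f$ so that $|f|\le\theta'/2$ on $S(X)$. Some $z\in X$ has $|f(z)|\ge1/2$. If $X$ does not span affinely, add a minimal set $Y$ that makes it span, and redefine $f$ off the affine hull of $X$ so that it vanishes on $Y$. Since $S(X\cup Y)\subseteq S(X)\cup Y$, both inequalities for $f$ persist. We may therefore assume $\det M(X)>0$.

If $M(S(X))$ is singular, there is nothing to prove. Otherwise, adding $z$ multiplies its determinant by at least $f(z)^2/\sum_{S(X)}f^2\ge1/(k\theta'^2)$. If there are now $k+1$ rows, delete one of smallest leverage. This retains a share at least $1-(p+1)/(k+1)\ge1/(p+2)$ of the determinant. ∎

*Proof of Proposition 2.* IBOSS makes $k$ successive picks, each taking the best remaining row under a prescribed linear order. If $X'\subseteq X$, induction shows that the rows remaining in $X'$ after each pick also remain in $X$. This gives (a). Deleting unpicked rows changes no pick, which gives (b).

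For $p=1$, a discarded value $z$ lies between the means of the two selected tails. Thus $f(z)^2\le r^{-1}\sum_{S(X)}f^2$ for every affine $f$. Any $X'\subseteq X$ with at most $2r$ rows then satisfies $\operatorname{tr}\{M(S(X))^{-1}M(X')\}\le4$, so the ratio of determinants is at most $4$. The range ratio is one because both extremes are kept. ∎

### 5.2 Proof of Theorem 1(i)

Write the covariates as $(x,y)$, with binary expansion $x=\sum_{j<b}x_j2^j$. For $s\in[-1,1]$ and $h$ a power of two, define
$$g_{s,h}(x,y)=y-\frac hb\sum_{j<b}x_j\left\lfloor\frac{b2^js}{h}\right\rfloor .$$
Rounding a line once per scale is reminiscent of consistent digital rays (Chun et al., 2009). Since $0\le g_{s,h}-(y-sx)\le h$, the ranges of $g_{s,h}$ and $y-sx$ on any set differ by at most $h$.

Call $(s,h)$ *wide* on $X$ if the range of $g_{s,h}$ on $X$ exceeds $3h$. If $(s,2h)$ is wide, so is $(s,h)$. The pair $(s,2^{b+1})$ is never wide. For each pair with $2^{-b-2}\le h\le2^b$ such that $(s,2h)$ is not wide, keep the rows that maximize and minimize $g_{s,h}$. Do the same with $x$ and $y$ interchanged, and also keep the two lexicographic extremes. Break all ties by label.

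*Mergeability.* A union of rules satisfying (a) and (b) satisfies them too, so it suffices to consider the first family. A pair used for $X$ is used for every subset, which gives (a). Now let $X'\subseteq X$ contain the kept rows. For each $s$, the largest wide level $h$ in the stated range, if there is one, is used. It is therefore wide on $X'$, as are all smaller levels. So $X$ and $X'$ use the same pairs and have the same extremes, which gives (b).

*Range.* Fix $s$. If that largest wide level $h$ exists, let $w>3h$ be the range of $g_{s,h}$. The share of the range of $y-sx$ retained is at least $(w-h)/(w+h)\ge1/2$. Otherwise, $y-sx$ has range at most $2^{-b}$, so every triangle in $X$ has area less than $1/2$. Then $X$ is collinear, and its lexicographic extremes preserve all ranges. Interchanging coordinates covers the other directions.

*Size.* Fix $h$, and let $d$ be the range of $x$ on $X$. If $d=0$, all scores have the same two extremes. Otherwise, each slope used gives $y-sx$ a range at most $8h$, so these slopes lie in an interval of length $16h/d$.

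Choose $i$ with $d\le2^i<2d$. The values of $x$ meet at most two dyadic intervals of length $2^i$. On each, $g_{s,h}$ is determined up to a constant by $\lfloor b2^is/h\rfloor$, which takes at most $32b+2$ values. Each of the $2b+3$ levels thus contributes $O(b)$ rows. ∎

### 5.3 Preliminaries for the lower bounds

Let $p\in\{2,3\}$ and put $q=2^{b-4}$ and $D=8/\theta$. We may assume $D\le q$, since otherwise both lower bounds are immediate. Let $K$ be the least power of two that is at least $64k$, and set
$$\delta=1/(32K^2).$$

Consider real points $z=(x,y)\in[0,1]^{p-1}\times[-4q,4q]$. Associate with $z$ the grid row $[z]=(\lfloor qx\rfloor,\lfloor y\rfloor+4q)$, using one fixed label per grid point. Write $z+v$ for $(x,y+v)$.

A *plane* $\lambda$ (a line if $p=2$) is the graph of $\lambda(x)=s\cdot x+\alpha$, and $h_\lambda(z)=y-\lambda(x)$ is the *height* of $z$ over it. For $s\in[0,q]^{p-1}$ and $\alpha\in[-3q,q]$, define
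$$X_\lambda=\{[z]:-1\le h_\lambda(z)\le0\},\qquad F_\lambda=\{z:S(X_\lambda\cup\{[z]\})\subseteq X_\lambda\}.$$
This is the usual closure associated with a path-independent rule (Koshevoy, 1999). The relation $z\in F_\lambda$ is semialgebraic, because the grid is finite.

**Lemma 1.** *(i) $F_\lambda$ contains every point of height in $[-1,0]$ and no point of height $D$.*

*(ii) There are no pairs $(z_i,\lambda_i)$, $1\le i\le k+1$, with $z_i\notin F_{\lambda_i}$ and $z_j\in F_{\lambda_i}$ for all $j\ne i$.*

*Proof.* (i) The first claim is immediate. There is an affine $f$ with $f([z])-h_\lambda(z)\in[-1,2]$ for all $z$. Its range on $X_\lambda$ is at most $4$. Adding a point of height $D$ increases this range to at least $D-3>4/\theta$, so the new row must be selected.

(ii) The rows $[z_i]$ would be distinct. Let $Y$ be the set of these rows. By (b), adding $[z_j]$ to $X_{\lambda_i}$ does not change the selection when $j\ne i$. Repeated use of (1) gives
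$$S(X_{\lambda_i}\cup Y)=S(X_{\lambda_i}\cup\{[z_i]\})\ni[z_i].$$
By (a), all $k+1$ rows belong to $S(Y)$, which is impossible. ∎

A *flag* is a pair $(z,s)$ of a point and a slope. Its plane is the plane through $z$ with slope $s$. On flags with $x\in I$ and $s\in J$, use the measure
$$d\mu=\frac{dx\,dy\,ds}{q\,|I|\,|J|}.$$
Replacing $y$ by the intercept $\alpha=y-s\cdot x$ preserves this measure. For flags $(z_i,s_i)$, let
$$u_{ij}=y_i-y_j+s_i\cdot(x_j-x_i)$$
be the depth of $z_j$ below the plane of the $i$th flag.

The next lemma finds flags in convex position. The alternating deletion in its proof is familiar from extremal problems for zero-one matrices (Füredi and Hajnal, 1992).

**Lemma 2.** *Let $m$ be an integer with $2^m\ge C_0K$, where $C_0$ is a sufficiently large absolute constant. Let $I\subseteq[0,1]$ and $J\subseteq[0,q]$ be dyadic intervals with $|I||J|\ge K^m$. Suppose that Borel sets $Z,W\subseteq I\times[-4q,4q]\times J$ satisfy $\mu(Z)\ge2^{-m/2}$ and $\mu(W)\le2^{-12m}$. Then $Z$ contains $k+1$ flags such that, for all $i\neq j$,*
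$$5\delta\le u_{ij}\le\tfrac12,\qquad (z_j,s_i)\notin W,\qquad |s_i-s_j|\le K^m/|I|.$$

*Proof.* Consider the $m$ scales $\rho=|I|K^{-l}$, $0\le l<m$, each with slope scale $R=1/(4\rho)$.

*Step 1: pruning.* At each scale, define two partitions of flag space. A *large cell* restricts $x$ and $s$ to dyadic intervals of lengths $\rho$ and $R$. It restricts $y-s_0x$ to a dyadic interval of length $1$, where $s_0$ is the left endpoint of its slope interval. Its *enlargement* adds the two vertically adjacent cells. A *small cell* is defined likewise, with lengths $\delta\rho$, $\delta R$ and $\delta$.

Remove a flag from $Z$ if, at some scale, $Z$ has density below $2^{-m}$ in its small cell, or $W$ has density above $2^{-11m}$ in its enlarged large cell. This removes measure at most $Cm2^{-m}$. The remaining set $Z_0$ has $\mu(Z_0)>17\cdot2^{-m}$.

*Step 2: deletion.* Fix a scale. An *$x$-fibre* consists of the flags of one line with $x$ in a dyadic interval of length $\rho$. An *$s$-fibre* consists of the flags at one point with $s$ in a dyadic interval of length $R$. Divide each fibre into $K$ equal parts.

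In an $x$-round, mark in every $x$-fibre the two rightmost parts in which the current set has positive length, or all such parts if there are fewer. Delete the marked parts. Also delete the parts where the current set has length zero, which removes a null set. An $s$-round does the same with the two lowest parts of every $s$-fibre. Starting from $Z_0$, perform the rounds $s,x,s$ a total of $k$ times. At most a share $4k/K\le1/16$ of any fibre is marked.

Carry out this procedure separately at each scale, always starting from $Z_0$. We claim that a flag survives at some scale. Otherwise, almost every flag of $Z_0$ lies in a marked part of an $x$-fibre at $m/2$ or more scales, or in a marked part of an $s$-fibre at $m/2$ or more scales.

On a fixed line, reveal a uniform $x\in I$ from coarse scales to fine. At each scale, its conditional probability of entering a marked part is at most $1/16$. The first event therefore has probability at most $2^m16^{-m/2}=2^{-m}$. The same holds for the second event with the point fixed and $s$ uniform. The relevant lines and points have normalized measures at most $9$ and $8$. This gives $\mu(Z_0)\le17\cdot2^{-m}$, a contradiction.

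*Step 3: a concave chain.* Trace a surviving flag backwards through the rounds. Each $x$-round lets us move right along the current line by at least $\rho/K$. Each $s$-round lets us lower the slope by at least $R/K$. All these flags lie in $Z_0$, and $x$ and $s$ stay in fixed dyadic intervals of lengths $\rho$ and $R$.

Record the initial flag and the flag after each triple of moves. Their points are the vertices of a concave chain, and each recorded slope is separated by at least $R/K$ from the slopes of all edges. Hence
$$8\delta=\rho R/K^2\le u_{ij}\le\rho R=1/4 .$$

*Step 4: avoiding $W$.* Replace each recorded flag, independently, by a uniform flag of $Z$ in its small cell. Each depth changes by at most $2\delta+3\delta\rho R<3\delta$. All possible cross flags $(z_j,s_i)$ lie in the enlarged large cell of the first recorded flag, which has Lebesgue volume $3\rho R$.

A small cell is the product of a parallelogram and a slope interval. By Step 1, a cross flag therefore has Lebesgue density at most $4^m/(\delta^3\rho R)$. It lies in $W$ with probability at most $3\delta^{-3}2^{-9m}$. The sum over all pairs is at most $CK^82^{-9m}<1$. Finally, the slopes differ by at most $R\le K^m/|I|$. ∎

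### 5.4 Proof of Theorem 1(ii)

For a line $\lambda$ and an interval $I$, let $e(\lambda,I)\in[0,D]$ be the infimum of the nonnegative heights of points over $I$ that lie outside $F_\lambda$. It cannot decrease when $I$ shrinks.

Choose $m=O(\log(kD))$ with $2^m\ge C_0K$ and $2^{-m/2}\le\delta/(4D)$. Put $\Lambda=K^m/\delta$ and $T=\lceil2D/\delta\rceil$, and suppose $q\ge\Lambda^T$. Let $I_l(x)$ be the dyadic interval of length $\Lambda^{-l}$ containing $x$. Draw $x\in[0,1]$ and $s,\alpha\in[0,q]$ independently and uniformly.

The $T$ increments of $e(\lambda,I_l(x))$ sum to at most $D$. For some $l<T$, the increment is thus at most $\delta$ with probability at least $1/2$. By averaging, there are an interval $I$ of length $\Lambda^{-l}$ and a multiple $t\in[0,D]$ of $\delta$ such that
$$t\le e(\lambda,I)\le e(\lambda,I_{l+1}(x))<t+2\delta \tag{2}$$
has conditional probability at least $\delta/(4D)$ given $x\in I$.

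Apply Lemma 2 with $J=[0,q]$, $W=\emptyset$ and $Z$ the set of flags $(x,\lambda(x)+t,s)$ satisfying (2). For each resulting flag, choose $z_i'\notin F_{\lambda_i}$ over $I_{l+1}(x_i)$ with height in $[t,t+2\delta)$. On an interval of that length, $\lambda_j-\lambda_i$ varies by at most $\delta$. Therefore
$$t-\tfrac12-\delta\le h_{\lambda_i}(z_j')\le t-2\delta\qquad(j\ne i).$$
By (2) and Lemma 1(i), $z'_j\in F_{\lambda_i}$. This contradicts Lemma 1(ii). Hence $b-4<T\log_2\Lambda\le Ck^2D\log^2(kD)$. ∎

### 5.5 Proof of Theorem 2

It suffices to treat $p=3$, by setting any further covariates to zero. The efficiency bound then follows from Proposition 1. Section 5.4 used a number of scales proportional to $D/\delta$. Here we locate a suitable height by bisection.

A *window* consists of dyadic squares $I\subseteq[0,1]^2$ and $J\subseteq[0,q]^2$, a compact set $\mathcal A\subseteq I\times[0,q]$ of points, and a compact set $\mathcal B$ of planes with slopes in $J$ and intercepts in $[-3q,q]$.

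A *$t$-miss* is a pair $(z,\lambda)\in\mathcal A\times\mathcal B$ with $z\notin F_\lambda$ and $0\le h_\lambda(z)\le t$. Let $W_t^a$ be the set of flags $(z,s)$ for which there is a $t$-miss $(z+v,\lambda)$ with $|v|\le a$ and with $\lambda$ of slope $s$. We call this miss a *witness*. The sets $W_t^a$ are $\sigma$-compact. Put $w(t)=\mu(W_t^1)$. Comparing neighborhoods on each vertical line gives
$$\mu(W_t^{a})\le(a/a')\,\mu(W_t^{a'})\qquad(a\ge a'>0). \tag{3}$$

The next lemma says that if low misses are moderately rare compared with high misses, then they are almost absent from a smaller window.

**Lemma 3.** *Let $\varepsilon\le1/2$ be a power of two, and let $H=Ck^6D^3\log(1/\varepsilon)$ with $C$ sufficiently large. Suppose that $t\le t_1\le D$ and*
$$w(t_1)\ge H\{w(t)+\varepsilon\}.$$
*Then there is a window whose squares have sides $\varepsilon^4$ times those of $I$ and $J$, and whose function $w'$ satisfies*
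$$w'(t_1)\ge w(t_1)/H,\qquad w'(t-\delta)\le H\varepsilon.$$

*Proof.* Measure lengths and areas in $I$ and $J$ after rescaling each to a unit square. This preserves directions. Set
$$\rho=\varepsilon^4,\qquad a=2D+2,\qquad n=k\lceil2a/\delta\rceil+1.$$
Divide both squares into cells of side $\rho$. Let $\omega$ be a uniform direction in $\mathbb R^2$.

Let $\tau(z,s,\omega)$ be the length of the set of slopes $s'\in s+\mathbb R\omega^\perp$ with $(z,s')\in W_t^a$. For $d>0$, define
$$\varphi_d(z,s)=\rho+\int_J\frac{\mathbf 1\{(z,s')\in W_t^d\}}{\rho+|s-s'|}\,ds' .$$
Then $\rho\le\varphi_d\le5$. Polar coordinates give
$$\mathbb E_\omega\,\tau(z,s,\omega)\le2\varphi_a(z,s). \tag{4}$$
If $s$ and $\tilde s$ lie in one cell, then
$$\varphi_d(z+v,s)\le3\varphi_{d+|v|}(z,\tilde s). \tag{5}$$
Call the flags of $W_{t_1}^1$ *targets*. The *class* $r(z,s)$ of a flag is the least power of two that is at least $\varphi_{2a+1}(z,s)$. There are $O(\log(1/\varepsilon))$ classes.

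*Step 1: planes through one line.* Let $\ell$ be a line in $\mathbb R^3$ with horizontal direction $\omega$. The slopes of the planes containing $\ell$ form a line $\Sigma$ with direction $\omega^\perp$. Call such a plane, of slope $s\in J$, *$r$-exceptional for $\ell$* if a positive length of points $z\in\ell$ satisfy
$$(z,s)\in W_{t-\delta}^a,\qquad \tau(z,s,\omega)\le12r. \tag{6}$$
These planes need not belong to $\mathcal B$. We claim that their slopes have total length at most $12n^2r$.

Suppose not. Draw $n$ independent pairs $(z_i,s_i)$, with $s_i$ uniform among these slopes and $z_i$ uniform among the points satisfying (6) for $s_i$. For $i\ne j$, the probability that $(z_j,s_i)\in W_t^a$ is less than $n^{-2}$. Some outcome therefore has no such cross flag.

Take witnesses $(z_i+v_i,\lambda_i)$ for (6). Some $k+1$ of the $v_i$ lie in an interval of length $\delta$. Since $\ell$ is parallel to every $\lambda_i$, these indices satisfy
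$$h_{\lambda_i}(z_j+v_j)=h_{\lambda_i}(z_i+v_i)+v_j-v_i\in[-\delta,t].$$
For $j\ne i$, the pair $(z_j+v_j,\lambda_i)$ lies in $\mathcal A\times\mathcal B$ and is not a $t$-miss. Thus $z_j+v_j\in F_{\lambda_i}$, contrary to Lemma 1(ii). This proves the claim.

*Step 2: few targets are exceptional.* A target $(z,s)$ and a direction $\omega$ determine a line $\ell$ through $z$ in the plane of the target. Let $\xi$ be the measure, under $d\mu\,d\omega$, of the triples for which this plane is $r(z,s)$-exceptional for $\ell$.

Fix $z$, $\omega$ and $\Sigma$, which fixes $\ell$. The exceptional sets increase with $r$. By Step 1, the slopes in $\Sigma$ that contribute to $\xi$ have length at most
$$12n^2\max_{s\in\Sigma\cap J}r(z,s)\le24n^2\left[\rho+\int_J\frac{\mathbf 1\{(z,s')\in W_t^{2a+1}\}}{\rho+\operatorname{dist}(s',\Sigma)}\,ds'\right].$$
The integral of the kernel over the offset of $\Sigma$ is $O(\log(1/\rho))$. Targets have $y\in[-1,q+1]$. Integrating over $z$ and using (3) gives
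$$\xi\le Cn^2a\{w(t)+\varepsilon\}\log(1/\varepsilon). \tag{7}$$

*Step 3: most targets lie in clean cells.* For a plane $P$ of slope $s\in J$ and a class $r$, let
$$E_{P,r}=\{x\in I:\ z=(x,P(x))\text{ satisfies }(z,s)\in W_{t-\delta}^a\text{ and }\varphi_a(z,s)\le3r\}.$$
A cell of $I$ is *dirty* for $(P,r)$ if $E_{P,r}$ has density greater than $\varepsilon$ in it, and *clean* otherwise. A target is called dirty or clean according to its cell, for its own plane and class.

Fix $P$ and $r$. Let $f$ be the indicator of those $x$ for which $(x,P(x),s)$ is a dirty target of class $r$. Let $g$ be supported on $E_{P,r}$, constant on its intersection with each cell, and equal to $f$ in integral over each cell. Then $0\le g\le1/\varepsilon$.

Write $\mathcal Rf$ for the integral of $f$ along a line in $\mathbb R^2$. Give lines the product of the uniform distribution of direction and Lebesgue measure of offset. For $\psi=f-g$, polar coordinates give the energy identity familiar from projection theory (Kaufman, 1968):
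$$\int(\mathcal R\psi)^2=\frac1\pi\iint\frac{\psi(x)\psi(x')}{|x-x'|}\,dx\,dx' .$$

For fixed $x$, the cells within distance $2\rho$ of $x$ contribute $O(\rho/\varepsilon)$ to the inner integral. On every other cell, $\psi$ has mean zero and the kernel varies by $O(\rho/|x-x'|^2)$. The inner integral is thus $O(\rho\log(1/\rho)/\varepsilon)$. Since $\int|\psi|\le2$ and $\rho=\varepsilon^4$, the Cauchy–Schwarz inequality gives
$$\int|\mathcal Rf-\mathcal Rg|\le C\varepsilon. \tag{8}$$

Identify lines in $P$ with their horizontal projections. Let $\mathcal N$ be the set of lines for which $P$ is not $r$-exceptional. On each of them, almost every point of $E_{P,r}$ has $\tau>12r$. By (4), each point of $E_{P,r}$ has $\tau>12r$ for at most half of the directions. Hence
$$\int_{\mathcal N}\mathcal Rg\le\tfrac12\int g=\tfrac12\int f.$$
Together with (8), this yields
$$\int f\le2\int_{\mathcal N^c}\mathcal Rf+C\varepsilon .$$

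Integrate over the planes of targets, whose intercepts lie in an interval of length $O(q)$, and sum over the classes. The dirty targets have measure at most $2\xi+C\varepsilon\log(1/\varepsilon)$. Since $n^2a=O(k^6D^3)$, inequality (7) and the hypothesis bound this by $w(t_1)/2$.

*Step 4: the new window.* By averaging and inner regularity, there are a class $r$, cells $I'$ and $J'$, and a compact set $G$ of clean targets of class $r$ over $I'\times J'$, such that
$$\mu'(G)\ge c\,w(t_1)/\log(1/\varepsilon).$$
Here $\mu'$ is normalized for $I'$ and $J'$.

Let $\mathcal A'$ consist of the points of $\mathcal A$ obtained by moving the point of a flag in $G$ vertically by at most $1$. Let $\mathcal B'$ consist of the planes of $\mathcal B$ obtained by moving the plane of a flag in $G$ vertically by at most $D+1$. Both sets are compact. Every flag of $G$ keeps its witness, so $w'(t_1)\ge\mu'(G)\ge w(t_1)/H$.

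Now fix $s\in J'$. Among the planes of flags in $G$ with slope $s$, choose one from each occupied unit interval of intercepts. This gives $O(q)$ planes $P$, and $I'$ is clean for each $(P,r)$.

Consider a $(t-\delta)$-miss $(z,\lambda)$ of slope $s$ in the new window. The point $z$ lies within vertical distance $D+(D+1)+1=a$ of a point $z'$ on a chosen plane $P$. Thus $(z',s)\in W_{t-\delta}^a$. Also, $z'$ is a vertical translate by at most $a+1$ of the point of a flag in $G$. By (5), $\varphi_a(z',s)\le3r$.

The horizontal coordinate of $z$ therefore lies in $E_{P,r}\cap I'$, which has density at most $\varepsilon$ in $I'$. Summing over the chosen planes gives $w'(t-\delta)\le C(2a+2)\varepsilon\le H\varepsilon$. ∎

*Completion of the proof.* Put
$$L=\log_2(kD),\qquad T=\lceil\log_2\{(D+1)/\delta\}\rceil=O(L),\qquad \varepsilon=2^{-\lceil C_1L^2\rceil}.$$
We have $\log H=O(L+\log C_1)$. A sufficiently large absolute constant $C_1$ therefore ensures
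$$(2H)^{-T-1}\ge\varepsilon^{1/100},\qquad \delta\ge\varepsilon^{1/100}. \tag{9}$$

Start with the largest window and with $t_0=-1$ and $t_1=D$. Then $w(t_0)=0$, and Lemma 1(i) gives $w(t_1)\ge1$. We use only $w(t_1)\ge1/2$, and this is the only use of the range ratio. In the setting of Remark 3, averaging gives a seed for which this inequality holds.

Repeat the following step $T$ times, with $t=(t_0+t_1)/2$.

- If $w(t)\ge w(t_1)/(2H)$, replace $t_1$ by $t$.
- Otherwise, pass to the window given by Lemma 3 and replace $t_0$ by $t-\delta$.

After $i$ steps, $w(t_1)\ge(2H)^{-i-1}$ and $w(t_0)\le H\varepsilon$. By (9), $w(t_1)\ge2H\varepsilon$ throughout, so Lemma 3 applies whenever it is invoked. Each step reduces a gap $t_1-t_0$ to at most $(t_1-t_0)/2+\delta$. At the end, $t_1-t_0\le3\delta$, and (3) and (9) give
$$\mu(W_{t_1}^{\delta})\ge\varepsilon^{1/50},\qquad \mu(W_{t_0}^1)\le\varepsilon^{99/100}.$$

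Fixing the second coordinates of $x$ and $s$ gives planar sections $Z$ and $W$ of these two sets, each of normalized measure at most $3$. By averaging, some choice of these coordinates satisfies
$$\mu(Z)-\tfrac12\varepsilon^{-97/100}\mu(W)\ge\tfrac12\varepsilon^{1/50}.$$
For this choice, $\mu(Z)\ge\varepsilon^{1/50}/2$ and $\mu(W)\le6\varepsilon^{97/100}$.

Take $m=\lceil\log_2(1/\varepsilon)/20\rceil$. The product of the side lengths of the final squares is at least $q\varepsilon^{8T}$. If $q\varepsilon^{8T}\ge K^m$, all hypotheses of Lemma 2 hold for large $C_1$.

Let $(z_i,s_i)$ be the resulting flags, with witnesses $(z_i+v_i,\lambda_i)$ satisfying $|v_i|\le\delta$. Their points share the second coordinate of $x$, so the depths $u_{ij}$ are the same in the section as in three dimensions. For $j\ne i$,
$$h_{\lambda_i}(z_j+v_j)=h_{\lambda_i}(z_i+v_i)-u_{ij}+v_j-v_i\in[-1,\,t_1-3\delta]\subseteq[-1,t_0].$$
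Since $(z_j,s_i)\notin W_{t_0}^1$, the pair $(z_j+v_j,\lambda_i)$ is not a $t_0$-miss. Hence $z_j+v_j\in F_{\lambda_i}$, contradicting Lemma 1(ii).

It follows that $q\varepsilon^{8T}<K^m$, that is,
$$b-4<8T\log_2(1/\varepsilon)+m\log_2K=O(L^3).$$
Since $D=8/\theta$, this proves the theorem. ∎
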